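\documentclass[journal, twocolumn, 10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Problem}
\newtheorem{myprop}{Proposition}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{myas}{Assumption}
\newtheorem{myrem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}
\title{The price of offline communication plans for linear plants with convex reachability and safety specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much robustness can be lost by fixing the communication times of a networked control system in advance. The plant is linear and possibly time-varying, the specification is convex over a finite horizon, and the disturbances lie in symmetric compact convex sets. A communication delivers the exact state and returns a sequence of inputs. For every $K\geq 2$, any event-triggered strategy with at most $N$ communications can be replaced by a fixed schedule with at most $KN$ communications, while the tolerated disturbance shrinks by a factor $O(1+\log N/\log K)$. The constant is independent of the plant, its dimension and the horizon. This order is optimal, even for stable time-invariant plants and self-triggered strategies. The loss remains logarithmic with $(1+\varepsilon)N$ communications for fixed $\varepsilon>0$, but can be of order $\sqrt N$ with exactly $N$. The upper bounds are existence results based on a fixed-point theorem.
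\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a networked control system, every exchange between the plant and the controller costs energy and bandwidth. Event-triggered and self-triggered control save these resources by choosing the communication times from the observed state \cite{heemels}. A schedule fixed in advance has other merits: network slots can be reserved, and sensors and radios can sleep in between. A designer therefore needs to know how much the online choice can gain.

Hashimoto and Dimarogonas \cite{hashimoto} studied both options for reachability and safety. They enclose a reference trajectory in a tube and synthesize an offline and an online communication plan that keep the state inside it. In their vehicle example, the online plan uses $21$ communications instead of $36$, and the largest disturbance it can handle is $0.21$ instead of $0.12$. These figures compare two particular algorithms, and do not tell whether a better offline plan could close the gap.

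The comparison has been studied for other criteria. Under stochastic noise, event triggering can strictly reduce a quadratic cost \cite{astrom}. For the $\ell_2$ gain, Antunes and Hespanha proved under technical assumptions that event triggering cannot beat optimal periodic control in both gain and average rate \cite{antunes1}. They also characterized the best periodic schedules \cite{antunes2}. For hard constraints, transmission times and affine controllers can be co-designed by mixed-integer programming \cite{aspeel1} or rank minimization \cite{aspeel2}, but these methods optimize over times fixed in advance. In information-based complexity, choosing linear measurements adaptively gains at most a factor of two for deterministic linear problems on symmetric convex sets, see \cite{krieg}. There a single decision follows all measurements, whereas a controller must also act between them.

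In this paper we ask: ``if some online strategy meets a specification with $N$ communications, how large a disturbance can an offline plan with $M$ communications tolerate?'' We consider linear plants, convex finite-horizon specifications and symmetric convex disturbance sets, with exact state measurements and packets of inputs as in \cite{hashimoto}. Let $G(N,M)$ be the worst ratio between the two tolerated disturbance levels over all such problems. The main result, Theorem~\ref{thm:main}, is
\[
G(N,\lfloor KN\rfloor)=\Theta\Big(1+\frac{\ln N}{\ln K}\Big)\quad\text{uniformly in } K\geq 2 .
\]
Thus a constant-factor increase of the budget leaves a logarithmic loss, and a bounded loss requires, and is achieved with, $N^{1+\Omega(1)}$ communications. We also show that
\begin{itemize}
\item for fixed $\varepsilon>0$, the loss with $(1+\varepsilon)N$ communications is still $O(\ln N)$, while $G(N,N)$ is at least of order $\sqrt N$ for infinitely many $N$;
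\item self-triggered strategies with $2N$ communications lose at most a factor of three against event-triggered ones;
\item for the worst-case output peak of time-invariant plants with a known disturbance bound, self-triggering at an arbitrarily low rate can beat periodic control with any period above one by an arbitrarily large factor.
\end{itemize}
The last statement contrasts with the $\ell_2$ result of \cite{antunes1}. We are not aware of an earlier bound on the loss that is independent of dimension and horizon, or of a matching lower bound.

The offline controller simulates copies of the online strategy and averages their inputs, in the spirit of vertex control \cite{gutman}. The difficulty is that a copy may ask for a measurement when none is scheduled. We make the copies spend their budgets on random \emph{decoy} disturbances. A fixed point selects the decoys and the schedule together, so that each copy accepts a definite fraction of any real disturbance. Logarithmically many copies then accept almost all of it. Overlaying independent instances is an idea familiar from the theorems of Stein and Nikishin on maximal operators \cite{stein1,nikishin}. The lower bound is modeled on the logarithmic gap between weak and strong $L^1$ bounds for the Hardy--Littlewood maximal function \cite{stein2}.

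Section~II states the problem. Sections~III and IV construct the controller and the schedule. Section~V gives the matching examples, and Section~VI concludes.

\smallskip
\noindent\textbf{Notations.} $\N_{a:b}$ is the set of integers from $a$ to $b$, which is empty if $b<a$. We write $|T|$ for cardinality, $\mathrm{conv}$ for the convex hull, $\E$ for expectation, and $\|\cdot\|$, $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms.

\section{Problem formulation}
\subsection{Plant dynamics, corridor}
Consider the plant
\begin{equation}\label{sys}
x_{k+1}=A_kx_k+B_ku_k+f_k+w_k,\quad k\in\N_{0:L-1},
\end{equation}
with state $x_k\in\R^n$, input $u_k$ and disturbance $w_k$. The data $A_k,B_k,f_k$ and $x_0$ are known. A trajectory is \emph{valid} if
\begin{enumerate}
\item \emph{(Safety)}: $(x_k,u_k)\in\Z_k$ for all $k\in\N_{0:L-1}$;
\item \emph{(Reachability)}: $x_L\in\mathcal X_F$.
\end{enumerate}
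The disturbance satisfies $w_k\in\lambda\W_k$, where $\lambda\geq0$ is its level.

\begin{myas}\label{as}
The sets $\Z_k$ and $\mathcal X_F$ are convex. The sets $\W_k$ are nonempty, compact and convex, and $\W_k=-\W_k$.
\end{myas}

The sets $\Z_k$ form a corridor, which may wind through a non-convex free-space. The tubes in both examples of \cite{hashimoto} are of this type. No stability or controllability is assumed.

\subsection{Overview of the communication strategies}
For $k\in\N_{1:L-1}$, let $c_k=1$ if a communication occurs at time $k$ and $c_k=0$ otherwise, and put $c_L=0$. Let $\tau(k)$ be the last communication time not after $k$, with $\tau(k)=0$ if there is none. At each communication the controller sends the inputs to be used until the next one. The initial packet is loaded beforehand.

\begin{mydef}\label{def:strategy}
In an \emph{event-triggered strategy}, each $c_k$ is a function of $(x_0,\ldots,x_k)$ and each $u_k$ is a function of $(x_0,\ldots,x_{\tau(k)})$. The strategy is \emph{self-triggered} if each $c_k$ is a function of $(x_0,\ldots,x_{\tau(k-1)})$. It is an \emph{offline plan} if all $c_k$ are constant and each $u_k$ is a function of $x_{\tau(k)}$ alone.
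\end{mydef}

All these functions are arbitrary. For a given strategy, $(x_0,\ldots,x_k)$ and $(w_0,\ldots,w_{k-1})$ determine each other, and we use either as the history.

\subsection{Problem formulation}
\begin{mydef}
A strategy is \emph{$(N,\lambda)$-valid} if, for all disturbances with $w_k\in\lambda\W_k$, the trajectory is valid and $\sum_kc_k\leq N$. The \emph{margins} $\mu_{\rm ev}(N)$, $\mu_{\rm self}(N)$, $\mu_{\rm off}(N)$ are the suprema of the levels $\lambda$ for which an $(N,\lambda)$-valid strategy of the respective class exists, with $\sup\emptyset=0$.
\end{mydef}

Clearly $\mu_{\rm off}(N)\leq\mu_{\rm self}(N)\leq\mu_{\rm ev}(N)$.

\begin{mypro}\label{problem}
For integers $M\geq N\geq1$, find the smallest $G(N,M)$ such that
$\mu_{\rm ev}(N)\leq G(N,M)\,\mu_{\rm off}(M)$
for all dimensions, horizons, plants and sets satisfying Assumption~\ref{as}.
\end{mypro}

\section{Control strategy}
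\subsection{Averaging virtual copies}
After scaling the sets $\W_k$, we fix an $(N,1)$-valid event-triggered strategy $\pi$. A \emph{copy} is a simulation of \eqref{sys} under $\pi$ with a disturbance $\omega_k\in\W_k$ of our choice, called its \emph{feed}. Every copy is valid and communicates at most $N$ times.

\begin{mylem}\label{lem:avg}
A convex combination of the state and input trajectories of finitely many copies is a valid trajectory of \eqref{sys}. Its disturbance is the same combination of the feeds.
\end{mylem}
\begin{proof}
The dynamics is affine and the constraints are convex.
\end{proof}

The next lemma allows us to use the whole history when designing an offline plan.

\begin{mylem}\label{lem:state}
If an $(M,\lambda)$-valid strategy has constant $c_k$, then there is an $(M,\lambda)$-valid offline plan with the same $c_k$.
\end{mylem}
\begin{proof}
Let $t$ be $0$ or a communication time. For each state $x$ that the given strategy can reach at time $t$ at level $\lambda$, choose one admissible history leading to $x$. When $x_t=x$, the offline plan sends the packet of that history. Until the next communication, the trajectory is an admissible continuation of the chosen history. It therefore satisfies the constraints and ends in a state that the given strategy can reach. Induction over the communication times gives the claim.
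\end{proof}

\subsection{From event triggering to self-triggering}
A first use of copies shows that continuous monitoring of the state is worth only a constant factor.

\begin{myprop}\label{prop:self}
Under Assumption~\ref{as}, every integer $q\geq2$ satisfies
$\mu_{\rm self}(qN)\geq\frac{q-1}{q+1}\mu_{\rm ev}(N)$.
\end{myprop}
\begin{proof}
Write the real disturbance as $\frac{q-1}{q+1}w_k$ with $w_k\in\W_k$. Run copies $0,\ldots,q$ and apply the average of their inputs. Let $t$ be $0$ or a real communication time, so that all earlier feeds are known. Let $t'>t$ be the earliest time at which some continuation $\omega$ of its feed makes some copy $j\geq1$ communicate. If there is none, take $t'=L$, $j=1$ and $\omega=0$.

On $\N_{t:t'-1}$, feed $\omega$ to copy $j$, $-\omega$ to copy $0$, and $w$ to the other $q-1$ copies. The average feed is the real disturbance. Copies $1,\ldots,q$ do not communicate strictly between $t$ and $t'$, and the feed of copy $0$ is known at $t$. Hence all inputs on $\N_{t:t'-1}$ are known at $t$. If $t'<L$, the next real communication is at $t'$, and we charge it to the communication of copy $j$ at that time. There are at most $qN$ charges, and Lemma~\ref{lem:avg} gives validity.
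\end{proof}

\section{Communication strategy}
The times in Proposition~\ref{prop:self} still depend on the disturbance, and we now remove this dependence. Let $M\geq N$ and $m=M+1$. Choose $\ell>0$ and an integer $r$ such that
\begin{equation}\label{param}
\sigma:=\frac{1-e^{-\ell}-N/m}{\ell}>0,\qquad m(1-\sigma)^r\leq\frac14 .
\end{equation}
This is possible because $N<m$, and $\sigma<1$ always holds.

\subsection{Cells, requests and decoys}
Each $\W_k$ is a symmetric convex body in its linear span. Hence there is a finite set $\V_k\subseteq\W_k$ with $0\in\V_k$ and $\frac23\W_k\subseteq\mathrm{conv}\,\V_k$. Let $\V=\prod_{k=0}^{L-1}\V_k$.

We describe schedules by points of the simplex
$\mathcal D=\{d\in\R^m: d_i\geq0,\ \sum_id_i=L\}$.
For $d\in\mathcal D$, let $s_0=0$ and $s_i=d_1+\cdots+d_i$. Draw an offset $\theta$ uniformly from $(0,1)$ and define the \emph{cells}
\begin{equation}\label{cells}
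I_i=\{k\in\N_{0:L-1}: s_{i-1}<k+\theta\leq s_i\},\quad i\in\N_{1:m}.
\end{equation}
They split the steps into consecutive, possibly empty, intervals.

A \emph{request} is a pair $a=(T_a,v^a)$ with $\emptyset\neq T_a\subseteq\N_{1:m}$ and $v^a\in\V$. It asks that $v^a$ be fed on the cells listed in $T_a$. Let $\mathcal Q$ be the finite set of requests.

\begin{mydef}\label{def:run}
Consider a finite list of requests, with repetitions allowed. Each entry draws an independent uniform priority in $(0,1)$ for each cell. The \emph{owner} of cell $i$ is the entry of highest priority among those with $i\in T_a$, if there is one. The \emph{run} of the list is the copy whose feed is chosen for $i=1,\ldots,m$ in turn as follows.
\begin{enumerate}
\item[(R.1)] Cell $i$ is \emph{blocked} if, given the feed on the earlier cells, some choice of $\omega_k\in\V_k$, $k\in I_i$, yields $c_{k+1}=1$ for some $k\in I_i$. In this case, feed the first such choice in a fixed ordering.
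\item[(R.2)] If cell $i$ is not blocked and has an owner $a$, feed $v^a_k$ for $k\in I_i$. We say that the owner is \emph{served} on cell $i$.
\item[(R.3)] Otherwise, feed $0$.
\end{enumerate}
\end{mydef}

By (R.1), distinct blocked cells cause distinct communications of the copy. Therefore
\begin{equation}\label{budget}
\text{every run has at most $N$ blocked cells.}
\end{equation}

Let $\Delta$ be the simplex of probability vectors on $\mathcal Q$. For $p\in\Delta$, the \emph{decoys} form a random list that contains each $a\in\mathcal Q$ exactly $\nu_a$ times. The $\nu_a$ are Poisson variables, independent of each other and of $\theta$, with means
$\Lambda_a=\ell m\,p_a/|T_a|$.
The number of decoys that ask for cell $i$ is Poisson with mean $\eta_i$, where
\begin{equation}\label{load}
\eta_i=\sum_{a:\,i\in T_a}\Lambda_a,\qquad \sum_{i=1}^m\eta_i=\ell m .
\end{equation}

\subsection{Selecting the communication times}
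We look for a point at which the decoys consist of the requests that are blocked most often, and overcrowded cells have length zero.

\begin{mylem}\label{lem:fix}
There exist $d\in\mathcal D$ and $p\in\Delta$ with the following property. Let $(T,v)$ be any request such that $d_i>0$ for all $i\in T$. If it is added to the decoys as an extra entry, then the expected number of cells on which this entry is served is at least $\sigma|T|$.
\end{mylem}
\begin{proof}
Let $g_a(d,p)$ be the expected number of blocked cells owned by an extra entry $a$ added to the decoys. Conditionally on the cells and on $\nu=(\nu_a)_a$, this expectation lies in $[0,m]$ and does not depend on $(d,p)$. Moving each $s_i$ by at most $\delta$ changes the cells only for a set of offsets of measure at most $m\delta$. The law of $\nu$ is continuous in $p$ in total variation. Hence $g_a$ is continuous on $\mathcal D\times\Delta$.

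Next we show that, for all $(d,p)$,
\begin{equation}\label{mecke}
\sum_{a}\Lambda_ag_a(d,p)\leq N .
\end{equation}
For a list with counts $\nu$, let $\varphi_a(\nu)$ be the expected number of blocked cells owned by one specified entry of type $a$, with $\varphi_a(\nu)=0$ if $\nu_a=0$. Entries of one type are exchangeable, so \eqref{budget} gives $\sum_a\nu_a\varphi_a(\nu)\leq N$. The Poisson probabilities satisfy $j\Pr(\nu_a=j)=\Lambda_a\Pr(\nu_a=j-1)$. With $\mathbf 1_a$ the $a$-th unit vector, this yields
\[
\E[\nu_a\varphi_a(\nu)]=\Lambda_a\E[\varphi_a(\nu+\mathbf 1_a)]=\Lambda_ag_a ,
\]
a special case of the Mecke formula \cite{last}. Summing over $a$ proves \eqref{mecke}.

On $\mathcal D\times\Delta$, consider the continuous field
\[
\Phi(d,p)=\big((-\eta_i)_{i},\ (g_a/|T_a|)_{a}\big),
\]
and let $\Pi$ be the Euclidean projection onto $\mathcal D\times\Delta$. By Brouwer's theorem, $z\mapsto\Pi(z+\Phi(z))$ has a fixed point $z=(d,p)$. It satisfies the variational inequality (cf.\ \cite{hartman})
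\[
\langle\Phi(z),z'-z\rangle\leq0\quad\text{for all }z'\in\mathcal D\times\Delta .
\]
Varying the first component shows that $d$ minimizes $\sum_i\eta_id'_i$ over $d'\in\mathcal D$. Thus $\eta_i$ is minimal whenever $d_i>0$, and \eqref{load} gives
\begin{equation}\label{lowload}
d_i>0\implies\eta_i\leq\ell .
\end{equation}
Varying the second component and using \eqref{mecke}, we obtain for every $a\in\mathcal Q$
\begin{equation}\label{lowblock}
\frac{g_a}{|T_a|}\leq\sum_{a'}p_{a'}\frac{g_{a'}}{|T_{a'}|}
=\frac1{\ell m}\sum_{a'}\Lambda_{a'}g_{a'}\leq\frac N{\ell m}.
\end{equation}

Now add $a=(T,v)$ as in the statement. It owns a cell $i\in T$ with probability $\E[1/(1+X)]$, where $X$ is Poisson with mean $\eta_i$. By \eqref{lowload},
\[
\E\Big[\frac1{1+X}\Big]=\int_0^1e^{-\eta_it}\,dt\geq\frac{1-e^{-\ell}}{\ell}.
\]
The entry is served on exactly those cells that it owns and that are not blocked. By \eqref{lowblock}, their expected number is at least $|T|(1-e^{-\ell})/\ell-g_a\geq\sigma|T|$.
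\end{proof}

From now on, $(d,p)$ is given by Lemma~\ref{lem:fix}. Put $t_i=\lceil s_i\rceil$, so that $t_0=0$ and $t_m=L$. The offline schedule is
\begin{equation}\label{schedule}
S=\{t_1,\ldots,t_{m-1}\}\cap\N_{1:L-1},\qquad |S|\leq M .
\end{equation}
Let $H_i=\N_{t_{i-1}:t_i-2}$ and $H=\bigcup_iH_i$. These are the \emph{hidden} steps, whose disturbance is still unknown when the next input is applied. For $k\in H_i$ we have $s_{i-1}\leq k<k+\theta<t_i-1<s_i$. Hence
\begin{equation}\label{hidden}
I_i\cap H=H_i\quad\text{for every offset }\theta .
\end{equation}

\subsection{Cascading the copies}
An \emph{environment} consists of an offset, a list of decoys with their priorities, and priorities for one extra entry. Draw $r$ independent environments, and let $v\in\V$ vanish outside $H$. Start with $T^1=\{i:d_i>0\}$. For $j=1,\ldots,r$, let copy $j$ be the run in environment $j$ with the extra entry $(T^j,v)$, which is omitted if $T^j=\emptyset$. Let $T^{j+1}$ consist of the cells of $T^j$ on which this entry is not served.

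Denote the feed and input of copy $j$ by $\omega^j$ and $u^j$. Let $\chi_i=1$ if $i\in T^1\setminus T^{r+1}$ and $\chi_i=0$ otherwise. Let $v^{<i}$ be the restriction of $v$ to $H_1\cup\cdots\cup H_{i-1}$.

\begin{mylem}\label{lem:cascade}
For fixed environments, the following hold.
\begin{enumerate}
\item[(C.1)] Each $\omega^j_k$ is a function of $v_0,\ldots,v_k$.
\item[(C.2)] $\chi_i$ is a function of $v^{<i}$. For $k\in H_i$ we have $\sum_{j=1}^r\omega^j_k=\chi_iv_k+\zeta_k$, where $\zeta_k$ is a function of $v^{<i}$.
\item[(C.3)] For $t_{i-1}\leq k<t_i$, each $u^j_k$ is a function of $v^{<i}$.
\end{enumerate}
Moreover, if $H_i\neq\emptyset$, then the mean $\alpha_i(v^{<i})$ of $\chi_i$ over the environments is at least $3/4$.
\end{mylem}
\begin{proof}
By \eqref{hidden}, the values of $v$ on cell $i$ of any copy are determined by its values on $H_i$. We argue by induction on $i$. Suppose that the feeds of all copies on their cells before $i$ are functions of $v^{<i}$. Then $v^{<i}$ determines in which copies cell $i$ is blocked. Together with the priorities, this determines for $j=1,\ldots,r$ in turn whether $i\in T^j$ and whether the extra entry is served on cell $i$ of copy $j$. It is served in at most one copy, whose feed on that cell is $v$. In every other copy, the feed on cell $i$ is the choice in (R.1), a decoy or zero, and is a function of $v^{<i}$. This continues the induction and proves (C.2). It also proves (C.1), because $H_1,\ldots,H_{i-1}$ precede cell $i$.

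For (C.3), note that $k-1+\theta<t_i-1<s_i$. Thus all steps before $k$ lie in cells $1,\ldots,i$ of copy $j$. If the extra entry is not served on cell $i$ of this copy, then the feed on these cells is a function of $v^{<i}$, and so is $u^j_k$. If it is served, then the cell is not blocked. Let $\N_{k_0:k-1}$ be the steps of the cell that precede $k$, with $k_0=k$ if there are none. The copy does not communicate at times $k_0+1,\ldots,k$. By Definition~\ref{def:strategy}, $u^j_k$ is determined by the feed before $k_0$, and hence by $v^{<i}$.

Finally, fix $v$. The set $T^j\subseteq T^1$ is independent of environment $j$, so Lemma~\ref{lem:fix} gives $\E|T^{j+1}|\leq(1-\sigma)\E|T^j|$. By \eqref{param},
$\Pr(i\in T^{r+1})\leq\E|T^{r+1}|\leq1/4$.
If $H_i\neq\emptyset$, then $d_i>0$ and $i\in T^1$. Therefore $\alpha_i\geq3/4$.
\end{proof}

\subsection{Generating the offline plan}
It remains to correct for the probability $1-\alpha_i$ of not being served, and to cancel the artificial feeds.

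\begin{mythm}\label{thm:upper}
Let Assumption~\ref{as} hold, let $M\geq N\geq1$, and let $r$ satisfy \eqref{param}. If there is an $(N,\lambda)$-valid event-triggered strategy, then there is an $(M,\lambda/(4r+1))$-valid offline plan. In particular, for $M=\lfloor KN\rfloor$,
\begin{equation}\label{upper1}
G(N,M)\leq5+16\,\frac{\ln(8KN)}{\ln K}
\end{equation}
if $K\geq4$, and
\begin{equation}\label{upper2}
G(N,M)\leq5+\frac{32}{\varepsilon}\ln\Big(\frac8\varepsilon\Big)\ln(32N)
\end{equation}
if $K=1+\varepsilon$ with $0<\varepsilon\leq3$.
\end{mythm}
\begin{proof}
Replacing $\W_k$ by $\lambda\W_k$, assume $\lambda=1$. Write the real disturbance as $w_k/(4r+1)$ with $w_k\in\W_k$.

We first round $w$ to a random $v\in\V$ that is independent of the environments. For each point of $\mathrm{conv}\,\V_k$, fix a distribution on $\V_k$ with that mean. Set $v_k=0$ outside $H$. For $i=1,\ldots,m$ in turn, given $v^{<i}$, draw the $v_k$ with $k\in H_i$ independently from the distributions with means
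\[
\frac{w_k}{2\alpha_i(v^{<i})}\in\tfrac23\W_k\subseteq\mathrm{conv}\,\V_k .
\]
The law of $(v_0,\ldots,v_k)$ depends only on $w_0,\ldots,w_k$. Run the cascade with this $v$, and let $\E$ range over both $v$ and the environments. For $k\in H_i$, independence gives
\begin{equation}\label{unbiased}
\E[\chi_iv_k]=\E[\alpha_i(v^{<i})\,v_k]=w_k/2 .
\end{equation}

Add a copy $0$ with the deterministic feed
\begin{equation}\label{cancel}
\omega^0_k=\frac1{2r+1}\Big(w_k-2\sum_{j=1}^r\E\,\omega^j_k\Big).
\end{equation}
This feed lies in $\W_k$, because $\W_k$ is convex and symmetric. Apply to the plant the input
\begin{equation}\label{input}
u_k=\frac1{4r+1}\Big((2r+1)u^0_k+2\sum_{j=1}^r\E\,u^j_k\Big).
\end{equation}
Since $\V$ is finite, \eqref{input} is a convex combination of the inputs of finitely many copies, with weights independent of $k$. By \eqref{cancel}, the same combination of the feeds equals the real disturbance $w_k/(4r+1)$. Lemma~\ref{lem:avg} shows that the real trajectory is valid.

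We now check that \eqref{input} can be implemented with the schedule $S$. Let $t_{i-1}\leq k<t_i$, so that $\tau(k)=t_{i-1}$. The history at that time is $\bar w=(w_0,\ldots,w_{t_{i-1}-1})$, which determines the law of $v^{<i}$. By (C.3), it determines $\E\,u^j_k$ for $j\geq1$. The input $u^0_k$ is a function of the $\omega^0_{k'}$ with $k'<k$. For $k'<t_{i-1}$, these are determined by $\bar w$ because of (C.1). Every other $k'<k$ lies in $H_i$, where (C.2) and \eqref{unbiased} give
\[
\omega^0_{k'}=-\frac{2}{2r+1}\,\E\,\zeta_{k'} .
\]
The unknown $w_{k'}$ has cancelled, and $\E\,\zeta_{k'}$ is determined by $\bar w$. Hence $u_k$ is a function of $\bar w$, and Lemma~\ref{lem:state} provides the offline plan.

For the explicit bounds, let $M=\lfloor KN\rfloor$. Then $N/m\leq1/K$ and $4m\leq8KN$, so we may take
\[
r\leq1+\frac{\ln(8KN)}{-\ln(1-\sigma)}.
\]
If $K\geq4$, choose $\ell=\sqrt{2/K}$. From $1-e^{-\ell}\geq\ell-\ell^2/2$ we get
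$1-\sigma\leq\ell/2+1/(K\ell)=\sqrt{2/K}\leq K^{-1/4}$,
which gives \eqref{upper1}. If $K=1+\varepsilon\leq4$, choose $\ell=\ln(2K/\varepsilon)$. Then
\[
-\ln(1-\sigma)\geq\sigma\geq\frac{\varepsilon}{2K\ell}\geq\frac{\varepsilon}{8\ln(8/\varepsilon)},
\]
which gives \eqref{upper2}.
\end{proof}

The plan is deterministic, since randomness only defines the weights in \eqref{input}. Its guarantee holds for every admissible disturbance. We may also take for $\Z_k$ and $\mathcal X_F$ the convex hulls of what $\pi$ can reach. A single offline plan then meets every convex specification of the above form that $\pi$ meets.

\subsection{Discussion on computation and nonlinear plants}
Theorem~\ref{thm:upper} bounds the loss of the best offline plan. It does not provide an efficient algorithm, since $\mathcal Q$ is exponentially large and Lemma~\ref{lem:fix} uses a fixed point. The resulting feedback is nonlinear in general.

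The theorem carries over to nonlinear plants whose linearization error in the corridor is small.

\begin{mycor}
Consider $x_{k+1}=F(x_k,u_k)+w_k$ with convex $\Z_k$ and $\mathcal X_F$, where
$\|F(x,u)-A_kx-B_ku-f_k\|\leq\delta$ on $\Z_k$. Suppose that an event-triggered strategy with at most $N$ communications is valid for $\|w_k\|\leq w_{\max}$. With $M$ and $r$ as in Theorem~\ref{thm:upper}, some offline plan with at most $M$ communications is valid for
\[
\|w_k\|\leq\frac{w_{\max}-\delta}{4r+1}-\delta,
\]
provided that the right-hand side is nonnegative.
\end{mycor}
\begin{proof}
While $(x_k,u_k)\in\Z_k$, a step of either model is a step of the other with the disturbance changed by at most $\delta$. By induction on $k$, a strategy that is valid for one model with bound $\rho\geq\delta$ is valid for the other with bound $\rho-\delta$ and the same budget. Apply this before and after Theorem~\ref{thm:upper}.
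\end{proof}

\section{Worst-case examples}
\subsection{Matching lower bound}
In the following example, a disturbance can be cancelled only if it is measured at once. Otherwise it adds to the output during a later interval, on a time scale that the disturbance selects.

Fix integers $b\geq4$ and $R\geq1$, and let $h_j=b^j$. The disturbance $\xi_k$ and the input $u_k$ have coordinates $(j,i)\in\N_{1:R}\times\N_{1:b}$. Level $\lambda$ means $\|\xi_k\|_1\leq\lambda$. The disturbance enters a block of the state that holds $\xi_{k-1}$ at time $k$. Define the \emph{residual}
\[
e_k=\xi_{k-1}-u_k,
\]
with $\xi_{-1}=0$ and $e_k=0$ for $k<0$.

For each integer $k$ and each scale $j\in\N_{1:R}$, the \emph{window} $P_j(k)$ consists of $h_j$ consecutive integers. \emph{Sliding} windows start at $k+2h_j$, and \emph{aligned} windows start at $h_j\lfloor k/h_j\rfloor+2h_j$. Both choices satisfy
\begin{enumerate}
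\item[(W.1)] $h_j<t-k<3h_j$ for all $t\in P_j(k)$;
\item[(W.2)] $J_j(t)=\{k:t\in P_j(k)\}$ has exactly $h_j$ elements.
\end{enumerate}
Split $P_j(k)$ into $b$ consecutive pieces $P_{j,i}(k)$ of length $h_{j-1}$, and let
\begin{equation}\label{output}
y^j_t=\frac1{h_j}\sum_{(k,i):\,t\in P_{j,i}(k)}|e_k(j,i)|,\qquad y_t=\sum_{j=1}^Ry^j_t .
\end{equation}
The specification is $y_t\leq2$ for $t\in\N_{0:L}$. State-space realizations are given in the proof of Theorem~\ref{thm:lower}.

\begin{mylem}\label{lem:example}
For either choice of windows, the following hold.
\begin{enumerate}
\item[(E.1)] A self-triggered strategy, independent of $L$, keeps $y_t\leq2$ for all $t$ at level $1$, with at most $5L/b$ communications before time $L$. It communicates at all positive multiples of $b$.
\item[(E.2)] Let $L>3h_R$. For every offline plan with at most $M$ communications before time $L$, there are a disturbance of level $\lambda$ and a time $t\leq L$ such that
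\[
y_t\geq\lambda R\Big(1-\frac M{L-3h_R}\Big).
\]
\end{enumerate}
\end{mylem}
\begin{proof}
Let $Y_j(t)=\sum_{j'>j}y^{j'}_t$. Call $k\geq1$ \emph{critical} if $Y_j(t)\geq1$ for some scale $j$ and some $t\in P_j(k)$. The strategy communicates at the critical times and at the multiples of $b$. It applies $u_k=\xi_{k-1}$ at critical times and $u_k=0$ otherwise. By (W.1), for $t\in P_j(k)$ the sum $Y_j(t)$ involves only residuals $e_{k'}$ with
\[
k'<t-h_{j+1}<k+3h_j-h_{j+1}\leq k-b .
\]
Since $\tau(k-1)\geq k-b$, the strategy is self-triggered.

We have $\|e_k\|_1\leq1$, and so $y^j_t\leq1$ by (W.2). Suppose that $y_t=Y_0(t)\geq1$, and let $j$ be the largest index with $Y_j(t)\geq1$. Then $j<R$ and $Y_j(t)=y^{j+1}_t+Y_{j+1}(t)<2$. For $1\leq j'\leq j$, every $k\geq1$ in $J_{j'}(t)$ is critical, so $y^{j'}_t=0$. Hence $y_t=Y_j(t)<2$.

To count the critical times before $L$, define $\tilde y_t$ by \eqref{output} with the residuals $e_k$, $k\geq L$, replaced by zero. Since $h_{j-1}/h_j=1/b$, we have $\sum_t\tilde y_t\leq L/b$. Let $k<L$ be critical because of $(j,t)$. Each term of $Y_j(t)$ contributes to $\tilde y$ throughout a piece that contains $t$ and has length at least $h_j$. At least $h_j$ points of this piece lie in $(t-h_j,t+h_j)\subseteq[k,k+4h_j)$. Thus $\tilde y$ has average at least $1/4$ over the integers in $[k,k+4h_j)$. Repeatedly select this interval for the first critical time not yet covered. The selected intervals are disjoint and cover all critical times before $L$, so there are at most $4L/b$ such times. The multiples of $b$ add at most $L/b$, which proves (E.1).

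For (E.2), let $S$ be the set of communication times before $L$. For $t\in\N_{3h_R+1:L}$, the sets $J_1(t),\ldots,J_R(t)$ are disjoint subsets of $\N_{1:L-1}$ by (W.1). Each $k$ belongs to $J_j(t)$ for at most $h_j$ of these $t$. Averaging over $t$, we find one with
\[
\sum_{j=1}^R\frac{|J_j(t)\setminus S|}{h_j}\geq R\Big(1-\frac M{L-3h_R}\Big).
\]
For $k\in J_j(t)\setminus S$, let $i$ satisfy $t\in P_{j,i}(k)$, and let $\xi_{k-1}$ be $\pm\lambda$ times the unit vector of coordinate $(j,i)$. Set all other disturbances to zero. Since $k\notin S$, the input $u_k$ does not depend on $\xi_{k-1}$. We can therefore choose the signs, in increasing order of $k$, so that $|e_k(j,i)|\geq\lambda$. Substituting in \eqref{output} proves (E.2).
\end{proof}

\begin{mythm}\label{thm:lower}
Let $K\geq1$, $N\geq1$ and $b=20\lceil K\rceil$, and suppose that
$R=\lfloor\log_b(2\lceil K\rceil N/3)\rfloor\geq1$.
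There is a problem satisfying Assumption~\ref{as} with
\[
\mu_{\rm self}(N)\geq1,\qquad\mu_{\rm off}(\lfloor KN\rfloor)\leq4/R .
\]
It can be chosen in either of the following forms:
\begin{enumerate}
\item[(a)] the plant and all sets are time-invariant, $A$ is nilpotent, and the only constraint is $\|Cx_k\|_1\leq2$ for a matrix $C$;
\item[(b)] the plant is time-varying, the constraints are polyhedral, and the state dimension is $n=Rb(b+4)$.
\end{enumerate}
\end{mythm}
\begin{proof}
Take $L=4\lceil K\rceil N$. Then $5L/b=N$, $3h_R\leq L/2$ and $\lfloor KN\rfloor\leq L/4$. By (E.1), $N$ self-triggered communications suffice at level $1$. By (E.2), an offline plan that is valid at level $\lambda$ must have $\lambda R/2\leq2$. It remains to realize the example, with $x_0=0$.

For (a), use sliding windows and the state
$x_k=(\xi_{k-1},e_{k-1},\ldots,e_{k-3h_R})$.
The dynamics is a shift register, and $y_k=\|Cx_k\|_1$ for a constant matrix $C$.

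For (b), use aligned windows. For $k\geq0$, those of scale $j$ are the intervals $[qh_j,(q+1)h_j)$ with $q\geq2$. The state holds $\xi_{k-1}$, the residuals $e_{k-1},\ldots,e_{k-b}$, and scalar registers assigned to the pieces of the windows. Let $k$ be a positive multiple of $b$. The times $k-b,\ldots,k-1$ then have the same windows. At time $k$, an auxiliary input $u'_k(j,i)$ is added to the register of $P_{j,i}(k-1)$, subject to the polyhedral constraint
\[
u'_k(j,i)\geq\frac1{h_j}\sum_{k'=k-b}^{k-1}|e_{k'}(j,i)| .
\]
At each time $t$, the registers of the pieces containing $t$ must sum to at most $2$.

Window $q$ is written at times in $((q-2)h_j,(q-1)h_j]$, before it is read. Hence every valid trajectory has $y_t\leq2$. The strategy of (E.1) communicates at the multiples of $b$, so it can choose $u'_k$ with equality and is then valid. Finally, the registers of window $q$ can be reset at time $(q+1)h_j$ and reused for window $q+3$. Thus $3b$ registers per scale suffice, and $n=Rb(1+b+3)$.
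\end{proof}

For fixed $K$, form (b) has $n=O(\ln N)$. A logarithmic loss thus occurs in logarithmic dimension, and any bound in terms of $n$ alone must be at least linear. We can now answer Problem~\ref{problem} for $M\geq2N$, up to constants.

\begin{mythm}\label{thm:main}
There are absolute constants $C_1,C_2>0$ such that, for all $N\geq1$ and $K\geq2$,
\[
C_1\Big(1+\frac{\ln N}{\ln K}\Big)\leq G(N,\lfloor KN\rfloor)\leq C_2\Big(1+\frac{\ln N}{\ln K}\Big).
\]
\end{mythm}
\begin{proof}
The upper bound follows from \eqref{upper1} for $K\geq4$ and from \eqref{upper2} for $2\leq K\leq4$. For the lower bound, $G\geq1$, because all margins coincide when $B_k=0$ and the inputs are unconstrained. Moreover, $20\lceil K\rceil\leq30K\leq K^6$ and $2\lceil K\rceil/3\geq1$. Theorem~\ref{thm:lower} therefore gives $G\geq\frac14\lfloor\ln N/(6\ln K)\rfloor$. The larger of these two bounds has the required order.
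\end{proof}

Form (a) also gives a separation on the infinite horizon.

\begin{mycor}\label{cor:peak}
For every $\delta\in(0,1)$ and $\Gamma\geq1$, there is a stable time-invariant plant with the following properties at level $1$. A self-triggered strategy keeps $\|Cx_k\|_1\leq2$ for all $k$, with at most $\delta L$ communications before any time $L$. Under every offline plan whose schedule has lower density at most $1-\delta$, the supremum of $\|Cx_k\|_1$ over times and disturbances is at least $2\Gamma$.
\end{mycor}
\begin{proof}
Use Lemma~\ref{lem:example} with sliding windows, $b\geq5/\delta$ and $R\geq2\Gamma/\delta$. In (E.2), let $L\to\infty$ along a sequence that attains the lower density.
\end{proof}

\begin{myrem}[On Euclidean disturbance sets]
If level $1$ means $\|\xi_k\|\leq1$, then each coordinate of $e_k$ in (E.1) is still at most $1$ in magnitude, and $\|e_k\|_1\leq\sqrt{Rb}$. The same proof gives Lemma~\ref{lem:example} with $5L\sqrt{R/b}$ in place of $5L/b$. Taking $b\geq25R/\delta^2$ shows that Corollary~\ref{cor:peak} remains true.
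\end{myrem}

\subsection{Equal budgets}
The additional communications in \eqref{upper2} cannot be dispensed with.

\begin{myprop}
If $N=q(q+1)$ for an integer $q\geq1$, then $G(N,N)\geq q/2$.
\end{myprop}
\begin{proof}
Let $L-1=q(q+2)$. Index the coordinates of $\xi_k$ and $u_k$ by the $q$-element sets $T\subseteq\N_{1:L-1}$. As before, level $\lambda$ means $\|\xi_k\|_1\leq\lambda$, and $e_k=\xi_{k-1}-u_k$. The state stores $\xi_{k-1}$ and all past residuals. The target set requires $\sum_{k\in T}|e_k(T)|\leq2$ for every $T$.

Consider the strategy that sets $e_k=0$ when it communicates and $u_k=0$ otherwise. It skips time $k$ exactly when $\tau(k-1)=k-1$ and the partial sum of every $T\ni k$ is below $1$. It is self-triggered and keeps all sums below $2$ at level $1$. If it skips $z$ times, then at most $z$ sets reach the sum $1$. Every communication time follows a skipped time or belongs to one of these sets. Hence $L-1\leq z+z+qz$. This gives $z\geq q$, so there are at most $N$ communications.

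An offline plan with $N$ communications skips all times of some $T$. Choosing signs in coordinate $T$ as in (E.2) makes its sum at least $\lambda q$. Thus $\mu_{\rm off}(N)\leq2/q$.
\end{proof}

\subsection{Non-convex case}
Without convexity, no finite bound holds for $N\geq2$, even in dimension three. Take the scalar states $(\psi,\xi_{k-1},e_{k-1})$ with $|\xi_k|\leq\lambda$. The first disturbance sets $\psi\in[-\lambda,\lambda]$, which then stays constant. Fix $\delta\in(0,1)$ and disjoint nonempty intervals $\Psi_2,\ldots,\Psi_{L-1}\subseteq(0,\delta]$. At time $k+1$, forbid the states with $\psi\in\Psi_k$ and $|e_k|>\delta$.

A self-triggered strategy reads $\psi$ at time $1$, and sets $e_k=0$ at the one time $k$ with $\psi\in\Psi_k$, if there is one. Thus $\mu_{\rm self}(2)\geq1$. An offline plan that omits any $k\in\N_{2:L-1}$ fails at every level $\lambda>\delta$, since the disturbance can produce $\psi\in\Psi_k$ and $|e_k|\geq\lambda$. Thus $\mu_{\rm off}(L-3)\leq\delta$, where $L\geq3$ and $\delta$ are arbitrary.

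\section{Conclusion and Future work}
For linear plants in convex corridors with symmetric convex disturbance sets, we determined the worst-case advantage of online over offline communication. When the offline plan may use $K\geq2$ times as many communications, this advantage is a factor $\Theta(1+\ln N/\ln K)$ in the tolerated disturbance. Self-triggered strategies already attain it. The advantage can be polynomial in $N$ for equal budgets, and is unbounded without convexity.

Several questions remain open. We do not know the exact order of $G(N,N)$, or whether a plan with the guarantee of Theorem~\ref{thm:upper} can be computed in polynomial time. Noisy output measurements also need a new idea, because the controller must reconstruct past disturbances in order to distribute them among its copies.

\end{document}
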